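\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Private information under corrected Markovian noise]{Private information storage under actively corrected Markovian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a quantum memory made of many $d$-dimensional cells, each of which passes independently through a channel $\Phi$ at each of $n$ time steps. Arbitrary joint operations may act between the steps, and an eavesdropper collects everything that the noise and these operations discard. We prove that the private classical capacity per cell converges, as $n\to\infty$, to the \emph{quantum} capacity of $\Phi$. The difference is $O(\sqrt{\log d/n}\,\log(dn))$, even for the strong converse capacity, and no spectral gap enters. For a chain of $n$ links $\Phi$, joined by untrusted stations with free two-way public communication, we prove that the secret key capacity exceeds the two-way quantum capacity of $\Phi$ by at most $2\log d/n$. Entanglement distillation followed by swapping is therefore an optimal key repeater protocol in the limit of long chains. The first result rests on a one-shot inequality for arbitrary compositions of finite-dimensional channels.
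\end{abstract}

\maketitle

\section{Introduction}

A noisy quantum channel $\Phi$ can be much better at keeping secrets than at keeping qubits: its private capacity $P(\Phi)$ can exceed its quantum capacity $Q(\Phi)$ by an arbitrary amount \cite{HHHO05,LLSS14}. Singh and Datta \cite{SD24} found that this separation disappears when a memory is left to evolve under a quantum Markov semigroup $(\Phi^n)_{n\in\mathbb N}$. As $n\to\infty$, the one-shot $\eps$-error private and quantum capacities both come within $\log\frac1{1-\eps}$ of $\log\max_kd_k$, where the $d_k$ are the block dimensions of the peripheral space of $\Phi$ (see \cite{FRT24} for the quantum capacity). In \cite{SD25}, they extended this to regularized capacities at times $n\gtrsim d^2\log d$, with a constant that depends on the spectral gap.

These arguments are spectral. They need the same channel to act at every step, and they apply once everything outside the peripheral space has decayed. For generic noise, nothing is left by then. It was asked in \cite{SD24} how much of the picture remains if errors may be corrected between the steps. With corrections on arbitrarily large blocks, qubits can be kept at rate $Q(\Phi)$ for any number of steps \cite[Lemma 4.1]{FGRT26}. The private case is less clear. A controller that reads the message and encodes it afresh leaves a copy in its own environment, so this strategy does not achieve $P(\Phi)$.

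In this paper, we show that the equality of the private and quantum capacities at long times survives arbitrary time-dependent error correction. If $P_n(\Phi)$ is the private capacity per cell of a memory that runs for $n$ steps, against an eavesdropper who holds the environment of the whole evolution, then
\[
\lim_{n\to\infty}P_n(\Phi)=Q(\Phi)
\]
for every finite-dimensional $\Phi$. Here the number of cells tends to infinity first, and our bound on the speed of convergence depends only on the dimension of one cell.

If time is read as distance, the controllers become untrusted repeater stations, and it is natural to let them talk in both directions. This is the key repeater setting of B\"auml, Christandl, Horodecki and Winter \cite{BCHW15}, who asked whether key can be carried to arbitrary distances by means other than distillation and swapping. Christandl and Ferrara \cite{CF17} bounded the one-way repeater rate by the one-way distillable entanglement of two links taken together, for restricted classes of states or protocols. Recently, Blakaj, Theurer and Horodecki \cite{BTH26} showed that jointly undistillable links repeat no key, and Das, B\"auml and Horodecki \cite{DBH26} showed that a composition of two PPT channels has zero key capacity. These two results need just two links, but they concern links from which nothing can be distilled. We determine the long-chain rate for \emph{every} finite-dimensional link: it is the two-way quantum capacity of the link, or its distillable entanglement if the link is a state.

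Both results have the same explanation. Privacy without coherence relies on a \emph{shield}, a system that Alice retains and that is correlated with what she sends. Every link that cannot carry the message coherently uses up part of this correlation, and untrusted stations cannot replenish it. With two-way communication, we make this precise by merging Alice's system across a link and then distilling entanglement in the opposite direction, using the protocols of \cite{HOW07,DW05}. Without backward communication, we use the noncommutative little Grothendieck inequality \cite{Haa85} and a filter taken from \cite{DR09}. Grothendieck-type inequalities were used earlier to trade entanglement for one-way communication in quantum XOR games \cite{JKPP22}. Our argument yields a quantum code of small fidelity. We finish with the recent exponential strong converse for the quantum capacity \cite{CT26,BT26}, in a quantitative form obtained by the method of Beigi and Tomamichel \cite{BT26}.

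\medskip
\noindent\textbf{Layout of the paper:} Section~\ref{sec:prelim} fixes the notation and defines the communication tasks. Section~\ref{sec:main} states the main result (Theorem~\ref{thm:main}) and the two inequalities behind it, draws some consequences, and gives the proofs. The lemmas needed there are proved in Appendix~\ref{app:tech}.

\section{Preliminaries}\label{sec:prelim}

All systems are finite-dimensional, and we use the same capital letter for a system and its Hilbert space. Logarithms are binary, $h$ is the binary entropy, and $[x]_+=\max\{x,0\}$. Identity tensor factors are often omitted. A \emph{contraction} is an operator $b$ with operator norm $\norm b_\infty\le1$. For a vector $\psi$, we write $\psi_A$ for the marginal of $\ketbra\psi\psi$ on $A$. We set $\psi^+_K=K^{-1/2}\sum_{z=1}^K\ket{zz}$ and use the same symbol for the corresponding state. The fidelity of positive operators is $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$. Entropies and mutual informations are denoted by $H$ and $I$. If $\rho,\sigma$ are states with $\frac12\norm{\rho-\sigma}_1\le\eps\le1$, then \cite{Win16}
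\begin{equation}\label{eq:cont}
|H(A|B)_\rho-H(A|B)_\sigma|\le2\eps\log\dim A+2 .
\end{equation}

\subsection{Private classical communication}
Let $\Gamma_{A\to B}$ be a channel with Stinespring isometry $V:A\to BE$. A $(K,\eps)$ private protocol for $\Gamma$, with $\eps\in[0,1)$, consists of states $\rho^z_A$ and a POVM $\{\Lambda^z_B\}$, indexed by $z\in\{1,\dots,K\}$, such that for some state $\sigma_E$ and all $z$,
\begin{equation}\label{eq:private}
F\big(\sigma_E,\Tr_B[\Lambda^zV\rho^zV^\dagger]\big)\ge1-\eps .
\end{equation}
This is the criterion of \cite{SD24} with the decoding measurement written out. The largest possible $\log K$ is denoted by $C^{\rm p}_\eps(\Gamma)$.

\subsection{Quantum communication}
The best fidelity with which $\Phi_{A\to B}$ generates $\psi^+_K$ is
\[
F_K(\Phi):=\max_{\chi,\mathcal D}\ \langle\psi^+_K|\,(\mathcal D_{B\to R'}\circ\Phi)(\chi_{RA})\,|\psi^+_K\rangle ,
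\]
where $\chi$ is a state, $\mathcal D$ is a channel and $\dim R=\dim R'=K$. Preprocessing cannot increase $F_K$. Neither can tensoring with a completely dephasing channel, because the fidelity is then an average over the classical symbol.

At every rate below the quantum capacity $Q(\Phi)$, there are encoders and decoders with $\norm{\mathcal D_m\circ\Phi^{\otimes m}\circ\mathcal E_m-{\rm id}}_\diamond\to0$. Moreover, if $V$ is a Stinespring isometry of $\Phi$ and $\chi\in RA^m$ is a unit vector, then \cite{Dev05}
\begin{equation}\label{eq:LSD}
H(R|E^m)_{V^{\otimes m}\chi}\le mQ(\Phi).
\end{equation}

\subsection{Active error correction}
Let $\mathsf M_{n,m}(\Phi)$ be the set of channels of the form
\begin{equation}\label{eq:memory}
\Gamma=(\Phi^{\otimes m}\otimes\Delta)\circ\mathcal R_{n-1}\circ\cdots\circ(\Phi^{\otimes m}\otimes\Delta)\circ\mathcal R_1\circ\Phi^{\otimes m}.
\end{equation}
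The corrections $\mathcal R_t$ are arbitrary channels. The channel $\Delta$ completely dephases a register of arbitrary finite size, in which the controller can keep a classical record. We define
\[
P_n(\Phi):=\inf_{\eps>0}\liminf_{m\to\infty}\sup_{\Gamma\in\mathsf M_{n,m}(\Phi)}\frac{C^{\rm p}_\eps(\Gamma)}m,
\qquad
P^\dagger_n(\Phi):=\sup_{\eps<1}\limsup_{m\to\infty}\sup_{\Gamma\in\mathsf M_{n,m}(\Phi)}\frac{C^{\rm p}_\eps(\Gamma)}m .
\]
Eve holds the environment of $\Gamma$, which includes whatever the corrections discard and a copy of the record. For $n=1$, these are the usual private capacity $P$ and strong converse private capacity $P^\dagger$.

\subsection{Two-way assisted communication}
Consider stations $0,\dots,n$, where Alice is station $0$ and Bob is station $n$. A channel $\Phi_t$ leads from station $t-1$ to station $t$. A protocol starts from a product state and uses each $\Phi_t$ $m$ times. These uses are interleaved with finitely many adaptive local instruments whose outcomes are public. At the end, Alice and Bob hold keys $Z,Z'\in\{1,\dots,K\}$. Eve's system $\mathsf E$ contains the transcript, the environments of all channel uses, and everything that stations $1,\dots,n-1$ have kept or discarded. The protocol has error $\eps$ if, for some state $\sigma_{\mathsf E}$,
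\[
\tfrac12\Big\|\rho_{ZZ'\mathsf E}-\tfrac1K\textstyle\sum_z\ketbra{zz}{zz}\otimes\sigma_{\mathsf E}\Big\|_1\le\eps .
\]
Let $P^\lr(\Phi_1,\dots,\Phi_n)$ be the supremum of the rates $\frac1m\log K$ achievable with $\eps\to0$ as $m\to\infty$. We write $P^\lr_n(\Phi)$ when all the links equal $\Phi$. The same definition applies when link $t$ supplies $m$ copies of a state $\rho_t$, purified by Eve, as in \cite{BCHW15}. Finally, $Q^\lr(\Phi)$ is the quantum capacity with free two-way classical communication, and $E_D$ is the distillable entanglement under local operations and classical communication (LOCC).

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Let $\Phi$ be a channel whose input and output dimensions are at most $d$, where $d\ge2$. Then, for all $n\ge1$,
\begin{gather}
Q(\Phi)\le P_n(\Phi)\le P_n^\dagger(\Phi)\le Q(\Phi)+c\,\sqrt{\frac{\log d}n}\,\log(dn),\label{eq:oneway}\\
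Q^\lr(\Phi)\le P_n^\lr(\Phi)\le Q^\lr(\Phi)+\frac{2\log d}n .\label{eq:twoway}
\end{gather}
\end{theorem}

The converse bounds come from the next two theorems. In both, the links may all be different, and the only dimension that matters is that of the first input.

\begin{theorem}\label{thm:oneshot}
Let $\Phi_t$ be a channel from $A_{t-1}$ to $A_t$ for $t=1,\dots,n$, and let $d=\dim A_0$. If $\Phi_n\circ\cdots\circ\Phi_1$ admits a $(K,\eps)$ private protocol, then
\[
\max_{1\le t\le n}F_K(\Phi_t)\ge\frac{(1-\eps)^6}{(16n)^4}\;d^{-2/n}.
\]
\end{theorem}

\begin{theorem}\label{thm:budget}
Let $\Phi_1,\dots,\Phi_n$ be channels, and let $d$ be the input dimension of $\Phi_1$. Then
\[
\sum_{t=1}^n\big[P^\lr(\Phi_1,\dots,\Phi_n)-Q^\lr(\Phi_t)\big]_+\le2\log d .
\]
The same holds for links given by states $\rho_t$, with $E_D(\rho_t)$ in place of $Q^\lr(\Phi_t)$ and with $d$ the dimension of Alice's share of $\rho_1$.
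\end{theorem}

We give some consequences first and the proofs afterwards.

\subsection{Infinite-time capacities}
Letting $n\to\infty$ gives exact formulas.

\begin{corollary}
For every finite-dimensional channel $\Phi$ and bipartite state $\rho$,
\[
\lim_{n\to\infty}P_n(\Phi)=\lim_{n\to\infty}P_n^\dagger(\Phi)=Q(\Phi),\qquad
\lim_{n\to\infty}P^\lr_n(\Phi)=Q^\lr(\Phi),\qquad
\lim_{n\to\infty}P^\lr_n(\rho)=E_D(\rho).
\]
\end{corollary}

The quantum capacity is thus characterized by a task with classical messages: it is the rate at which secrets can be stored for arbitrarily long when the controller's waste is not secret.

\subsection{Passive noise}
For the semigroups studied in \cite{SD24,SD25}, we obtain bounds that involve no spectral information and hold long before the peripheral space is reached.

\begin{corollary}\label{cor:passive}
Let $\Phi$ be a channel from a $d$-dimensional system to itself, with $d\ge2$. For all $l,n\ge1$,
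\[
P^\dagger(\Phi^{nl})\le Q(\Phi^l)+c\,\sqrt{\frac{\log d}n}\,\log(dn),\qquad
P^\lr(\Phi^{nl})\le Q^\lr(\Phi^l)+\frac{2\log d}n .
\]
Moreover, for $\gamma\in(0,1)$, the inequality $P^\lr(\Phi^{2^j})\le Q^\lr(\Phi^{2^j})+\gamma\log d$ fails for at most $(1+2/\gamma)\lceil\log(4/\gamma)\rceil$ integers $j\ge0$.
\end{corollary}

\begin{proof}
For the two bounds, apply Theorem~\ref{thm:main} to $\Phi^l$, with corrections and stations that simply pass their input on. Now put $r=\lceil\log(4/\gamma)\rceil$ and $q_j=Q^\lr(\Phi^{2^j})$. If the last inequality fails at some $j\ge r$, the second bound with $n=2^r$ gives $q_{j-r}-q_j>\frac\gamma2\log d$. The sequence $(q_j)$ is non-increasing and lies in $[0,\log d]$, so $\sum_{j\ge r}(q_{j-r}-q_j)\le r\log d$. Hence there are at most $2r/\gamma$ such $j$.
\end{proof}

The bound on the number of exceptional time scales depends on neither the channel nor the dimension.

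\subsection{Rate of convergence}
No fixed time suffices for all channels in Eq.~\eqref{eq:oneway}, and the error term there has to depend on $d$.

\begin{proposition}\label{prop:finite}
For every prime $q$, there is a channel $\Phi$ with $Q(\Phi)\le1$ and $P_n(\Phi)\ge2^{1-n}\log q$ for all $n$.
\end{proposition}

\begin{proof}
We use the channel of Leung, Li, Smith and Smolin \cite{LLSS14}, who proved that $Q(\Phi)\le1$. It has two $q$-dimensional inputs and the Stinespring isometry
\[
\ket i\ket s\longmapsto|\mathcal G|^{-1/2}\sum_{U\in\mathcal G}\ket{i,U}_B\otimes\big(\mathsf Z^iU\ket s\otimes\ket U\big)_E ,
\]
where $\mathcal G$ is the Clifford group and $\mathsf Z$ is the clock operator.

Take $m=2^{n-1}$. Alice places $\ket z$ in the first input of one cell, and independent uniformly random basis symbols in the other $2^n-1$ inputs. At step $t$, only $2^{n-t}$ cells are active, and the others receive a fixed state. After step $t<n$, the controller moves the labels $U$ to the classical record. It routes the $2^{n-t}$ surviving symbols to the inputs of $2^{n-t-1}$ cells, keeping $z$ in a first input. Bob reads $z$ without error.

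Bob also receives all the labels, so Eve's copies are classical. Given the labels and the symbols, she holds one state $\mathsf Z^iU\ket s$ for each active use. Each random symbol occurs exactly once as an $s$, and otherwise only as an $i$ at earlier steps. Average first over the symbols that occur as an $s$ at step $1$, then over those at step $2$, and so on. Each average turns one of Eve's factors into the maximally mixed state. Her state is therefore independent of $z$, and we have a $(q,0)$ private protocol, which can be repeated in parallel.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}\mbox{}
\smallskip

\noindent\textbf{Achievability.}
At a rate below $Q(\Phi)$, take $\mathcal R_t=\mathcal E_m\circ\mathcal D_m$ in Eq.~\eqref{eq:memory}, with a trivial record. For fixed $n$, the channel $\mathcal D_m\circ\Gamma\circ\mathcal E_m$ approaches the identity in diamond norm. By continuity of the Stinespring dilation \cite{KSW08}, its isometry is within $o(1)$ in operator norm of a map $\psi\mapsto\psi\otimes\phi$, with $\phi$ independent of $\psi$. Sending basis states therefore satisfies Eq.~\eqref{eq:private} with $\eps\to0$, and $P_n(\Phi)\ge Q(\Phi)$.

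In the two-way setting, neighbouring stations generate maximally entangled states at a rate below $Q^\lr(\Phi)$, or below $E_D(\rho)$ for a state. They swap them, and Alice and Bob measure the resulting nearly maximally entangled state.

\medskip
\noindent\textbf{Converse.}
The upper bound in Eq.~\eqref{eq:twoway} is Theorem~\ref{thm:budget} for identical links.

For Eq.~\eqref{eq:oneway}, fix $n$ and $\eps<1$. For each $m$, take a $(K_m,\eps)$ private protocol for some $\Gamma\in\mathsf M_{n,m}(\Phi)$. Put $r=(\log d)/n$ and $s=c_0\sqrt r$, where $c_0\ge1$ is the constant of Lemma~\ref{lem:strong}. Since $\rho^z\le\iden$, we have $K_m(1-\eps)\le\Tr\Gamma(\iden)\le d^m$. If $s\ge\frac12$, this already gives $P_n^\dagger(\Phi)\le\log d\le2s\log d$.

Suppose that $s<\frac12$. Apply Theorem~\ref{thm:oneshot} with $\Phi_1=\Phi^{\otimes m}$ and $\Phi_t=(\Phi^{\otimes m}\otimes\Delta)\circ\mathcal R_{t-1}$ for $t\ge2$. Since $F_K(\Phi_t)\le F_K(\Phi^{\otimes m})$ for all $t$, we get
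\[
F_{K_m}(\Phi^{\otimes m})\ge\frac{(1-\eps)^6}{(16n)^4}\,2^{-2rm}.
\]
Lemma~\ref{lem:strong} now gives $P_n^\dagger(\Phi)\le Q(\Phi)+2r+h(s)+4s\log d$. We have $2r\le s$ and $h(s)\le s\log(e/s)\le s\log(e\sqrt n)$, so the excess is $O(s\log(dn))$. \qed

\subsection*{Proof of Theorem~\ref{thm:oneshot}}
Let $V_t:A_{t-1}\to E_tA_t$ be a Stinespring isometry of $\Phi_t$, so that Eve holds $E=E_1\cdots E_n$. Let $\psi_0^z\in SA_0$ purify $\rho^z$, with $\dim S=d$, and set
\[
\psi_t^z=V_t\cdots V_1\psi_0^z,\qquad\xi^z=\sqrt{\Lambda^z}\,\psi_n^z,\qquad
L_t=SE_1\cdots E_{t-1},\qquad B_t=E_{t+1}\cdots E_nA_n .
\]
For every $t$, the vector $\xi^z$ belongs to $L_tE_tB_t$ and has norm at most $1$. Let $\omega_t^z$ be the marginal of $\psi_{t-1}^z$ on $L_t$. For messages $w,z$, define
\[
g_t(w,z):=\max\big\{|\langle\xi^w|\,a_{L_t}\otimes\iden_{E_t}\otimes b_{B_t}\,|\xi^z\rangle|\ :\ \Tr[\omega_t^za^\dagger a]\le1,\ \norm b_\infty\le1\big\}.
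\]
The maximum exists, because the matrix element depends on $a$ only through the vector $a\psi_{t-1}^z$, whose squared norm is $\Tr[\omega_t^za^\dagger a]$. Below, $\E$ is the uniform average over messages, $p=1-\eps$, and $F_*=\max_tF_K(\Phi_t)$.

\medskip
\noindent\textbf{Step 1: Large matrix elements give a quantum code.}
We claim that, for all $t$ and $w$,
\begin{equation}\label{eq:code}
\E_z\,g_t(w,z)^2\le F_K(\Phi_t).
\end{equation}
Write $g_z=g_t(w,z)$ and $N^2=\sum_zg_z^2$. We may assume that $N>0$. Choose maximizers $(a_z,b_z)$ with $\langle\xi^w|a_z\otimes b_z|\xi^z\rangle=g_z$, and define
\[
\chi=\frac1N\sum_zg_z\ket z_R\otimes a_z\psi_{t-1}^z,\qquad
W=\sum_z\ket z_{R'}\otimes b_z\sqrt{\Lambda^z}\,V_n\cdots V_{t+1}.
\]
Here $\chi\in RL_tA_{t-1}$ has norm at most $1$. The operator $W:A_t\to R'B_t$ is a contraction because $\sum_z\Lambda^z=\iden$. Hence the marginal $\chi_{RA_{t-1}}$ can be completed to a state, and the map $\Tr_{B_t}[W(\cdot)W^\dagger]$ can be completed to a channel. Both completions can only increase the fidelity. As $\norm{\xi^w}\le1$,
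\[
F_K(\Phi_t)\ge\big|\langle\psi_K^+\otimes\xi^w|WV_t\chi\rangle\big|^2=\Big(\frac1{N\sqrt K}\sum_zg_z^2\Big)^2=\frac{N^2}K ,
\]
which is Eq.~\eqref{eq:code}.

\medskip
\noindent\textbf{Step 2: Privacy gives large overlaps.}
Let $\phi\in EY$ purify $\sigma_E$. The second argument of the fidelity in Eq.~\eqref{eq:private} is $\xi^z_E$. By Uhlmann's theorem, there are contractions $U_z:SA_n\to Y$ with $\langle\phi|U_z\xi^z\rangle\ge\sqrt p$. Therefore
\begin{equation}\label{eq:overlap}
p\le\norm{\E_zU_z\xi^z}^2=\E_{w,z}\,\langle\xi^w|U_w^\dagger U_z|\xi^z\rangle .
\end{equation}

\medskip
\noindent\textbf{Step 3: Comparison.}
The operator $U_w^\dagger U_z$ acts jointly on the two ends $S$ and $A_n$, while $g_t$ involves only product operators. Lemma~\ref{lem:chain} relates the two. With $\gamma_t(w,z)^2=g_t(w,z)^2+g_t(z,w)^2$, it gives, for every $\mu>0$,
\[
|\langle\xi^w|U_w^\dagger U_z|\xi^z\rangle|\le4\sum_{t=1}^n\sqrt{\mu\,\gamma_t(w,z)}+\sqrt2\,d\,\mu^{-n}.
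\]
By Eq.~\eqref{eq:code} and Jensen's inequality, $\E_{w,z}\sqrt{\gamma_t(w,z)}\le(2F_*)^{1/4}$. Together with Eq.~\eqref{eq:overlap}, this yields
\[
p\le4n\sqrt\mu\,(2F_*)^{1/4}+\sqrt2\,d\,\mu^{-n}.
\]
Choose $\mu=(2\sqrt2\,d/p)^{1/n}$, so that the last term is $p/2$. Then $(p/8n)^4\le2F_*\mu^2\le16F_*\,d^{2/n}/p^2$, which is the stated bound. \qed

\subsection*{Proof of Theorem~\ref{thm:budget}}
Consider a protocol with $m$ uses of each link, key size $K$ and error $\eps$. Purify all local operations, and let each station keep what it would have discarded. Conditioned on the transcript $X=x$, which has probability $p_x$, the final state is a pure state $\Psi^x$ on
\[
R\,E_1N_1E_2N_2\cdots E_nN_n .
\]
Here $R=ZS$ is Alice's laboratory, $N_t$ is the laboratory of station $t$, and $E_t$ collects the environments of link $t$. The keys are obtained by measuring $Z$ and a subsystem $Z'$ of $N_n$. Eve holds $\mathsf E=XE_1N_1\cdots N_{n-1}E_n$. By Eq.~\eqref{eq:cont},
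\begin{equation}\label{eq:key}
k:=I(Z:Z')-I(Z:\mathsf E)=H(Z|\mathsf E)-H(Z|Z')\ge(1-4\eps)\log K-4 .
\end{equation}

\medskip
\noindent\textbf{Step 1: The total leakage is bounded.}
For a fixed transcript, local operations do not increase the Schmidt rank between Alice's laboratory and everything else. Each use of $\Phi_1$ multiplies this rank by at most $d$. Hence $H(R|X)\le m\log d$. Put $C_t=E_1N_1\cdots E_{t-1}N_{t-1}$ and $B_t=N_tE_{t+1}\cdots E_nN_n$. The chain rule and strong subadditivity give
\begin{equation}\label{eq:leak}
\sum_{t=1}^nI(R:E_t|C_tX)\le I(R:C_nE_n|X)\le2H(R|X)\le2m\log d .
\end{equation}

\medskip
\noindent\textbf{Step 2: A link that leaks little yields entanglement.}
Fix $t$. One party can simulate stations $0,\dots,t-1$ and the Stinespring isometries of the links between them. A second party can do the same for stations $t,\dots,n$. With LOCC and $m$ uses of $\Phi_t$, they prepare the state
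\[
\varrho=\sum_xp_x\,\Psi^x_{RC_tB_t}\otimes\ketbra{xx}{xx},
\]
in which the first holds $RC_t$, the second holds $B_t$, and both know $x$. They can repeat this and distil, so $E_D(\varrho)\le mQ^\lr(\Phi_t)$.

Apply Lemma~\ref{lem:round} to $\sum_x\sqrt{p_x}\,\Psi^x\otimes\ket{xxx}$, where $C$, $E$ and $B$ are $C_t$, $E_t$ and $B_t$, each with one copy of $x$ attached. The marginal on $RCB$ is $\varrho$. Data processing gives $I(Z:BE)\ge I(Z:Z')$ and $I(Z:C)\le I(Z:\mathsf E)$. Tracing out $B$ makes $x$ classical, so $I(R:E|C)=I(R:E_t|C_tX)$. It follows that
\[
\big[k-mQ^\lr(\Phi_t)\big]_+\le I(R:E_t|C_tX).
\]
Sum over $t$, use Eqs.~\eqref{eq:key} and \eqref{eq:leak}, divide by $m$, and let $m\to\infty$ and $\eps\to0$.

For links given by states, let $E_t$ purify $\rho_t^{\otimes m}$. The Schmidt rank in Step 1 is then at most $d^m$ from the start, and $E_D(\varrho)\le mE_D(\rho_t)$ in Step 2. The rest is unchanged. \qed

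\section{Conclusion}
The agreement of the private and quantum capacities at long times, found in \cite{SD24} through the peripheral space, also holds for finite-dimensional memories with arbitrary active error correction, and for long chains of identical links with untrusted stations. Two features of the model delimit these results.
\begin{itemize}
\item \textbf{Untrusted waste:} Eve receives what the controller discards, as the private capacity of the composed channel requires. If the controller had private randomness and could dispose of systems securely, decoding and re-encoding would achieve $P(\Phi)$ for any fixed time.
\item \textbf{Markovian noise:} Each step has a fresh environment. Theorem~\ref{thm:oneshot} allows any correlations between the cells within a step, but the passage from fidelity to capacity in Eq.~\eqref{eq:oneway} uses their independence.
\end{itemize}
We have not determined the optimal rate of convergence, which Theorem~\ref{thm:main} and Proposition~\ref{prop:finite} place between polynomial and exponential for $P_n$. Our two-way bound is a weak converse. It also remains to find the long-time limit of the entanglement-assisted classical capacity when only Alice and Bob, and not the controller, share entanglement.

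\appendix
\section{Technical results}\label{app:tech}

The operator in the first lemma is the one used by Datta and Renner \cite{DR09}. We call it the \emph{filter} of $\xi$ against $\tau$. Inverses are taken on supports.

\begin{lemma}\label{lem:filter}
Let $\xi\in LB$ be a vector, $\sigma=\xi_B$ and $\theta>0$. For $\tau\ge0$ on $B$ with $\Tr\tau\le1$, put $G=\sigma^{1/2}(\sigma+\theta\tau)^{-1/2}$.
\begin{enumerate}
\item[(a)] $G$ is a contraction, $G\sigma G^\dagger\le\sigma$, $G\tau G^\dagger\le\sigma/\theta$, and $\norm{G\xi-\xi}\le\sqrt\theta$.
\item[(b)] Given a state $\omega$ on $L$, one can choose $\tau$ so that for every $\zeta\in LB$ there is an operator $a$ on $L$ with $G\zeta=a\xi$ and $\Tr[\omega a^\dagger a]\le\norm\zeta^2/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\kappa=\sigma+\theta\tau$. Then $G^\dagger G=\kappa^{-1/2}\sigma\kappa^{-1/2}\le\iden$ and $G\kappa G^\dagger=\sigma$, which gives the first three claims. Since $\sigma\le\kappa$, the Powers--St{\o}rmer inequality gives
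\[
\norm{(\iden-G)\xi}^2\le\norm{(\iden-G)\kappa^{1/2}}_2^2=\norm{\kappa^{1/2}-\sigma^{1/2}}_2^2\le\norm{\kappa-\sigma}_1\le\theta .
\]

(b) Take a Schmidt decomposition $\xi=\sum_is_i\,e_i\otimes f_i$ with $s_i>0$, and set $\tau=\sum_{i,j}\langle e_j|\omega|e_i\rangle\ketbra{f_i}{f_j}$. Its matrix is the transpose of a compression of $\omega$, so $\tau\ge0$ and $\Tr\tau\le1$. The $f_i$ span the support of $\kappa$, so we can write $\kappa^{-1/2}\zeta=\sum_iu_i\otimes f_i$. Then $a=\sum_i\ketbra{u_i}{e_i}$ satisfies $a\xi=G\zeta$, and
\[
\Tr[\omega a^\dagger a]=\sum_{i,j}\langle u_i|u_j\rangle\langle f_i|\tau|f_j\rangle=\langle\zeta|\kappa^{-1/2}\tau\kappa^{-1/2}|\zeta\rangle\le\norm\zeta^2/\theta .\qedhere
\]
\end{proof}

We need the noncommutative little Grothendieck inequality of Pisier and Haagerup \cite[Appendix]{Haa85}. If $u$ is a complex-linear map from a matrix algebra to a Hilbert space and $\norm{u(b)}\le\lambda\norm b_\infty$ for all $b$, then there are states $\tau,\tau'$ such that
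\begin{equation}\label{eq:GT}
\norm{u(b)}^2\le\lambda^2\big(\Tr[\tau\,b^\dagger b]+\Tr[\tau'\,bb^\dagger]\big)\qquad\text{for all }b .
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\xi,\eta\in SE_1\cdots E_nA_n$ have norm at most $1$, and let $d=\dim S$. Put $L_t=SE_1\cdots E_{t-1}$ and $B_t=E_{t+1}\cdots E_nA_n$. Suppose that, for $1\le t\le n$, there are states $\omega_t,\omega_t'$ on $L_t$ and numbers $g_t,g_t'\ge0$ such that
\[
|\langle\eta|a\otimes b|\xi\rangle|\le g_t\sqrt{\Tr[\omega_ta^\dagger a]}\,\norm b_\infty,\qquad
|\langle\xi|a\otimes b|\eta\rangle|\le g_t'\sqrt{\Tr[\omega_t'a^\dagger a]}\,\norm b_\infty
\]
for all $a$ on $L_t$ and $b$ on $B_t$. Let $\gamma_t=(g_t^2+g_t'^2)^{1/2}$. Then, for every contraction $U$ on $SA_n$ and every $\mu>0$,
\[
|\langle\eta|U|\xi\rangle|\le4\sum_{t=1}^n\sqrt{\mu\gamma_t}+\sqrt2\,d\,\mu^{-n}.
\]
\end{lemma}

\begin{proof}
By continuity, we may assume that every $\gamma_t$ is positive. For $0\le t\le n$ and $b$ on $B_t$, define
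\[
\norm b_{(t)}^2:=\norm{b\xi}^2+\norm{b^\dagger\eta}^2=\norm{b\,\xi_{B_t}^{1/2}}_2^2+\norm{\eta_{B_t}^{1/2}\,b}_2^2 .
\]
Thus $\norm b_{(t)}$ is the norm of the image of $b$ under a complex-linear map into a Hilbert space. Fix $t\ge1$ and put $\theta=\mu\gamma_t$. We first construct contractions $M_t,M_t'$ on $B_{t-1}=E_tB_t$ such that
\begin{equation}\label{eq:contract}
\norm{M_t\xi-\xi}\le2\sqrt\theta,\qquad\norm{M_t'\eta-\eta}\le2\sqrt\theta,\qquad
\norm{M_t'^\dagger\,b\,M_t}_{(t-1)}\le\mu^{-1}\norm b_{(t)}
\end{equation}
for all $b$ on $B_t$.

Let $G,G'$ be the filters on $B_{t-1}$ that Lemma~\ref{lem:filter}(b) provides for $(\xi,\omega_t)$ and $(\eta,\omega_t')$. For $b$ on $B_t$, the hypotheses give
\[
\norm{G^\dagger b^\dagger\eta}=\max_{\norm\zeta=1}|\langle\eta|bG\zeta\rangle|\le\frac{g_t}{\sqrt\theta}\norm b_\infty,\qquad
\norm{G'^\dagger b\xi}=\max_{\norm\zeta=1}|\langle\xi|b^\dagger G'\zeta\rangle|\le\frac{g_t'}{\sqrt\theta}\norm b_\infty .
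\]
By Lemma~\ref{lem:filter}(a), we have $\norm{yG\xi}\le\norm{y\xi}$ and $\norm{yG'\eta}\le\norm{y\eta}$ for every operator $y$ on $B_{t-1}$. Hence
\[
\norm{G'^\dagger bG}_{(t-1)}^2=\norm{G'^\dagger bG\xi}^2+\norm{G^\dagger b^\dagger G'\eta}^2\le\frac{\gamma_t^2}\theta\norm b_\infty^2 .
\]
By Eq.~\eqref{eq:GT}, there are states $\tau,\tau'$ on $B_t$ such that, for all $b$,
\[
\norm{G'^\dagger bG}_{(t-1)}^2\le\frac{\gamma_t^2}\theta\big(\Tr[\tau\,b^\dagger b]+\Tr[\tau'\,bb^\dagger]\big).
\]
Let $\tilde G,\tilde G'$ be the filters on $B_t$ of $\xi$ against $\tau$ and of $\eta$ against $\tau'$, with the same $\theta$. Set $M_t=\tilde GG$ and $M_t'=\tilde G'G'$. The first two bounds in Eq.~\eqref{eq:contract} follow from Lemma~\ref{lem:filter}(a) and the triangle inequality. For the third, replace $b$ by $\tilde G'^\dagger b\tilde G$ in the last display and use Lemma~\ref{lem:filter}(a) again:
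\[
\norm{M_t'^\dagger bM_t}_{(t-1)}^2\le\frac{\gamma_t^2}\theta\big(\Tr[\tilde G\tau\tilde G^\dagger\,b^\dagger b]+\Tr[\tilde G'\tau'\tilde G'^\dagger\,bb^\dagger]\big)\le\frac{\gamma_t^2}{\theta^2}\norm b_{(t)}^2=\mu^{-2}\norm b_{(t)}^2 .
\]

Now define contractions $U_t$ on $SB_t$ by $U_n=U$ and $U_{t-1}=M_t'^\dagger U_tM_t$. By Eq.~\eqref{eq:contract},
\begin{equation}\label{eq:hybrid}
|\langle\eta|U_t|\xi\rangle-\langle\eta|U_{t-1}|\xi\rangle|\le4\sqrt{\mu\gamma_t}.
\end{equation}
Write $U=\sum_{i,j=1}^d\ketbra ij_S\otimes b_{ij}$. Since $U$ is a contraction, $\sum_ib_{ij}^\dagger b_{ij}\le\iden$ for each $j$ and $\sum_jb_{ij}b_{ij}^\dagger\le\iden$ for each $i$. Therefore $\sum_{i,j}\norm{b_{ij}}_{(n)}^2\le2d$. None of the filters acts on $S$, so $U_0=\sum_{i,j}\ketbra ij\otimes\tilde b_{ij}$ with $\norm{\tilde b_{ij}}_{(0)}\le\mu^{-n}\norm{b_{ij}}_{(n)}$, by Eq.~\eqref{eq:contract}. Writing $\eta=\sum_i\ket i\otimes\eta_i$, we get from the Cauchy--Schwarz inequality that
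\[
|\langle\eta|U_0|\xi\rangle|\le\sum_{i,j}\norm{\eta_i}\,\norm{\tilde b_{ij}\xi}\le\sqrt d\cdot\mu^{-n}\sqrt{2d}.
\]
Adding the bounds in Eq.~\eqref{eq:hybrid} completes the proof.
\end{proof}

The next lemma is a quantitative form of the strong converse of \cite{CT26,BT26}. The idea of approximating the projector onto the range of the Stinespring isometry by a polynomial is from \cite{BT26}. We include a proof because we need the dependence on $r$ and $d$.

\begin{lemma}\label{lem:strong}
There is a universal constant $c_0\ge1$ with the following property. Let $\Phi$ have output dimension at most $d$, and let $r>0$ satisfy $s:=c_0\sqrt r<\frac12$. If $F_{K_m}(\Phi^{\otimes m})\ge2^{-2rm-o(m)}$, then
\[
\limsup_{m\to\infty}\frac1m\log K_m\le Q(\Phi)+2r+h(s)+4s\log d .
\]
\end{lemma}

\begin{proof}
We use the following fact \cite{BCWZ99,dW08}. There is a constant $c_0\ge1$ such that, for $2^{-m}\le\alpha\le\frac13$, some real multilinear polynomial $\pi$ of degree $k\le c_0\sqrt{m\log(1/\alpha)}$ is uniformly within $\alpha$ of the indicator function of $(1,\dots,1)$ on $\{\pm1\}^m$.

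Write $K=K_m$, and let $f=2^{-rm-o(m)}$ satisfy $F_K(\Phi^{\otimes m})\ge f^2$. Let $V:A\to BE$ be a Stinespring isometry of $\Phi$. Choose an optimal pure input $\chi$, and an isometry $W:B^m\to R'Y$ that dilates an optimal decoder. There is a unit vector $\phi\in YE^m$ with $|\langle\psi_K^+\otimes\phi|WV^{\otimes m}\chi\rangle|\ge f$. Put $\eta=W^\dagger(\psi_K^+\otimes\phi)$ and $\Pi=(VV^\dagger)^{\otimes m}$. Then
\[
\norm\eta\le1,\qquad\eta_{RE^m}\le\frac{\iden_R}K\otimes\phi_{E^m},\qquad\norm{\Pi\eta}\ge f .
\]
The unit vector $\psi=\Pi\eta/\norm{\Pi\eta}$ lies in the range of $V^{\otimes m}$, so $H(R|E^m)_\psi\le mQ(\Phi)$ by Eq.~\eqref{eq:LSD}.

Take $\alpha=f/m$. Since $r<\frac14$, this is admissible for large $m$, and $k\le(s+o(1))m\le m/2$. Let $O_i=2VV^\dagger-\iden$ act on $B_iE_i$, and put $\tilde\Pi=\pi(O_1,\dots,O_m)$. The $O_i$ are commuting reflections, so $\norm{\tilde\Pi-\Pi}_\infty\le\alpha$. Hence $\norm{\tilde\Pi\eta}\ge f/2$, and $\tilde\psi=\tilde\Pi\eta/\norm{\tilde\Pi\eta}$ satisfies $\norm{\tilde\psi-\psi}\le2/m$.

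The polynomial $\pi$ has at most $2^{mh(k/m)}$ monomials and is bounded by $2$ on the cube. By Parseval's identity, the absolute values of its coefficients sum to at most $2^{1+mh(k/m)/2}$. Expanding in the Weyl basis of $B_i$ writes $O_i$ as a sum of at most $d^2$ terms, each the tensor product of a unitary on $B_i$ and a contraction on $E_i$. Consequently,
\[
\tilde\Pi=\sum_j\beta_j\,u_j\otimes e_j,\qquad\beta_j\ge0,\qquad J:=\sum_j\beta_j\le2^{1+mh(k/m)/2}\,d^{2k},
\]
with unitaries $u_j$ on $B^m$ and contractions $e_j$ on $E^m$. For $v=\sum_j\beta_jv_j$, we have $\ketbra vv\le J\sum_j\beta_j\ketbra{v_j}{v_j}$. Taking $v_j=(u_j\otimes e_j)\eta$ and tracing out $B^m$ gives
\[
\tilde\psi_{RE^m}\le\frac{4J^2}{f^2K}\,\iden_R\otimes\omega,\qquad\omega=\frac1J\sum_j\beta_j\,e_j\phi_{E^m}e_j^\dagger,\qquad\Tr\omega\le1 .
\]
The conditional entropy is at least the conditional min-entropy, so $H(R|E^m)_{\tilde\psi}\ge\log K-2\log(2J/f)$. By Eq.~\eqref{eq:cont},
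\[
(1-4/m)\log K\le mQ(\Phi)+2\log(2J/f)+2 .
\]
Dividing by $m$ and letting $m\to\infty$ proves the lemma.
\end{proof}

The next lemma is a standard recycling argument, which shows that borrowed entanglement does not increase $E_D$.

\begin{lemma}\label{lem:loan}
Suppose that LOCC maps take $\rho^{\otimes l}\otimes\psi^+_{D_l}$ to within $o(1)$ of $\psi^+_{K_l}$ in trace norm, where $D_l=2^{al+o(l)}$ and $K_l=2^{bl+o(l)}$ are powers of $2$. Then $E_D(\rho)\ge b-a$.
\end{lemma}

\begin{proof}
We may assume that $b>a$. The separable state $\bar\psi_D=\frac1D\sum_i\ketbra{ii}{ii}$ satisfies $\psi_D^+\le D\bar\psi_D$. Running the protocol on $\rho^{\otimes l}\otimes\bar\psi_{D_l}$ therefore gives a state whose fidelity with $\psi^+_{K_l}$ is at least $(1-o(1))/D_l$. This exceeds $1/K_l$ for large $l$. Any such state has positive distillable entanglement \cite{HH99,BDSW96}, so $E_D(\rho)>0$.

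Fix $a'>a/E_D(\rho)$ and an integer $J$. Distil $\psi^+_{D_l}$ from $\lceil a'l\rceil$ copies of $\rho$. Then run the protocol $J$ times, taking the entanglement for each later run from the output of the previous one. As $l\to\infty$, the error vanishes and the rate is at least $J(b-a)/(J+a')$. Now let $J\to\infty$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\psi$ be a pure state on $RCEB$, where $R=ZS$. Across the cut $RC:B$,
\[
E_D(\psi_{RCB})\ge I(Z:BE)-I(Z:C)-I(R:E|C)_\psi ,
\]
where the first two terms are evaluated after measuring $Z$ in a fixed orthonormal basis.
\end{lemma}

\begin{proof}
Call the holders of $RC$ and $B$ the left and the right party. By state merging \cite{HOW07}, on many copies they can move $R$ to the right party by LOCC, with vanishing error in the joint state including the reference $CE$. For any $\delta>0$, this has a net cost of $H(R|B)+\delta$ ebits per copy, where a negative cost is a gain.

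The right party now measures $Z$ and announces the outcome. The hashing inequality \cite{DW05} states that $E_D(\rho_{AA'})\ge-H(A|A')_\rho$. Applied with $S$ on the right and $CZ$ on the left, it yields at least $-H(S|CZ)-\delta$ further ebits per copy. By Lemma~\ref{lem:loan}, and since $\delta$ is arbitrary,
\[
E_D(\psi_{RCB})\ge-H(R|B)-H(S|CZ)=H(B)-H(CE)-H(BE|Z)+H(C|Z).
\]
The equality holds because $\psi$ is pure and the state of $SCEB$ is pure for each outcome of $Z$. Purity also gives $I(R:E|C)=H(BE)+H(CE)-H(C)-H(B)$. Substituting this for $H(B)-H(CE)$ gives the stated bound.
\end{proof}

\end{document}
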